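# THE EXACT RANGE OF OVERRELAXATION FOR SMOOTH STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [11] proved that group relaxation for a convex function $G$, with positive definite Hessian and a bounded initial level set, converges under cyclic, residual and free orderings. His relaxation parameters are restricted so that every step decreases $G$. For a quadratic this allows the classical range $0<\omega<2$. If one knows only that the eigenvalues of the Hessian lie in $[1,\kappa]$, it allows the constant parameters $0<\omega<2/\kappa$.

The number $2/\kappa$ cannot be increased for his process, which takes a single Newton step in each group (Section 8). We determine how far the range extends when the equations of each group are solved exactly, as in nonlinear successive overrelaxation. For $\kappa>1$ put

$$\tau_T=\frac{\sqrt T+\sqrt{(T-1)/\kappa}}{\sqrt T+\sqrt{(T-1)\kappa}}. \tag{1.1}$$

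These numbers decrease from $\tau_1=1$ to the limit $\kappa^{-1/2}$. Fix $\omega\in(0,2)$. We prove that the process converges from every starting point, for every 1-strongly convex $G$ with $\kappa$-Lipschitz gradient, precisely under the following conditions.

| Ordering | Necessary and sufficient condition |
|---|---|
| Cyclic, on a partition into $T\ge2$ groups | $\omega<1+\tau_T$ |
| Largest Euclidean residual, on a partition into two or more groups | $\omega<1+\tau_2$ |
| All free orderings, in all dimensions | $\omega\le1+\kappa^{-1/2}$ |

Strictly above each threshold there is a $C^\infty$ function in the class with an attracting cycle. In the cyclic case the same cycle attracts Schechter's process, however many Newton steps are taken in each group.

Convergence for $0<\omega\le1$ is classical [10, Section 14.6]. Global convergence with overrelaxation was studied by Brewster and Kannan [3], [4], whose papers we have not been able to consult in full. An elementary estimate gives descent for $\omega<1+\kappa^{-1/2}$, and we claim no novelty for convergence in that open interval. Above it a step may increase $G$. To our knowledge, neither convergence on the whole class beyond the descent range nor the exact ranges above were known.

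Our main tool is the interpolation inequality for smooth convex functions [9], [12], applied to coordinate methods by semidefinite programming in [1] and [6]. Cycles for the heavy-ball method were found in [7] and [5]. From Goujaud, Taylor and Dieuleveut [5] we borrow the idea of realizing a symmetric cycle through the squared distance to a polytope. The Gauss–Seidel counterexample of [2] is of another kind, since there $\omega=1$ and the minimizer is not unique.

**2. Definitions.** Fix $\kappa>1$. Let $\mathcal F_\kappa$ be the class of functions $G$ on $R^n$ for which $G(u)-\frac12|u|^2$ and $\frac\kappa2|u|^2-G(u)$ are convex. For $G\in C^2$ this says that the eigenvalues of the Hessian lie in $[1,\kappa]$. The lower bound 1 is only a normalization, since a positive multiple of $G$ produces the same iterates.

Each $G\in\mathcal F_\kappa$ has a $\kappa$-Lipschitz gradient $r(u)$ and a unique minimizer $u^*$. With $E(u)=2(G(u)-G(u^*))$ we have

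$$\max\{|u-u^*|^2,\ |r(u)|^2/\kappa\}\le E(u)\le\min\{\kappa|u-u^*|^2,\ |r(u)|^2\}. \tag{2.1}$$

Theorem 2.1.5 of [9], applied to $G-\frac12|u|^2$, gives for all $x,y$

$$E(x)-E(y)\ge2(r(y),x-y)+|x-y|^2+\frac{|r(y)-r(x)-(y-x)|^2}{\kappa-1}. \tag{2.2}$$

A *group* $g$ is a nonempty subset of $Z=\{1,\dots,n\}$. We write $R^g$ for the vectors supported on $g$, and $u_g$ for the orthogonal projection of $u$ on $R^g$.

An *ordering* is a sequence of groups $g_0,g_1,\dots$, and step $p$ *visits* the indices in $g_p$. The ordering is *free* if it visits every index infinitely often. It has *span* $T$ if every $T$ consecutive groups cover $Z$. A *cyclic* ordering repeats a covering $h_1,\dots,h_T$ periodically, and so has span $T$. Groups may overlap unless a partition is specified.

**3. Relaxation process.** Let $m^p$ minimize $G$ on $u^p+R^{g_p}$, and define

$$d^p=m^p-u^p,\qquad u^{p+1}=u^p+\omega_pd^p,\qquad 0<\omega_p<2. \tag{3.1}$$

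We write $t_p=\omega_p-1$, so that $u^{p+1}=m^p+t_pd^p$, and drop the subscript when the parameter is constant. Note that

$$r_{g_p}(m^p)=0,\qquad |r_{g_p}(u^p)|\le\kappa|d^p|. \tag{3.2}$$

For $G\in C^2$, a *Newton version* of (3.1) replaces $m^p$ by the result of one or more Newton steps from $u^p$ for the equation $r_{g_p}=0$ on $u^p+R^{g_p}$. One step gives the process of [11].

**4. Basic Lemmas.** Throughout, $G\in\mathcal F_\kappa$. The first lemma lets us compare $G$ at successive points $m^p$ without passing through the iterates.

**Lemma 4.1.** *Let $y=x+a+b$, where $(r(x),a)=(r(y),b)=0$. Then*

$$E(x)-E(y)\ge|b|^2-\kappa|a|^2+\frac{|w|^2}{\kappa-1},\qquad w=r(y)-r(x)-\kappa a-b.$$

*Proof.* The hypotheses give
$$(r(y),x-y)=-(r(y)-r(x),a)=-(w+\kappa a+b,a).$$
The right side of (2.2) is therefore
$$-2(w+\kappa a+b,a)+|a+b|^2+\frac{|w+(\kappa-1)a|^2}{\kappa-1}.$$
On expanding, the mixed terms cancel and the assertion remains. ∎

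**Corollary 4.1.** *Put $\alpha^p=r(m^p)-r(u^p)-d^p$ and $\beta^p=r(u^{p+1})-r(m^p)-\kappa t_pd^p$. Then $E(u^p)-E(m^p)\ge|d^p|^2$, and*

$$E(u^p)-E(u^{p+1})\ge(1-\kappa t_p^2)|d^p|^2+\frac{|\alpha^p|^2+|\beta^p|^2}{\kappa-1}. \tag{4.1}$$

*Proof.* Apply the lemma to $u^p,m^p$ with $a=0$, and to $m^p,u^{p+1}$ with $b=0$. ∎

The number $\tau_T$ enters through the polynomial

$$Q(t)=T(\kappa-1)(\kappa t^2-1)-(\kappa t-1)^2=(T-1)(\kappa t-1)^2-T\kappa(1-t)^2. \tag{4.2}$$

The second form shows that $Q$ is strictly increasing on $[1/\kappa,1]$ and vanishes at $\tau_T$.

**Lemma 4.2.** *Let $T\ge2$, $c=\kappa\tau_T$ and $N=T(\kappa-1)$. Then $1<c<\kappa$, and for $|t|\le\tau_T$*

$$\psi(t):=1-\kappa t^2+\frac{c-1}{N}\Big(\frac{\kappa^2t^2}{c}-1\Big)\ge\frac12\Big(1-\frac{t^2}{\tau_T^2}\Big).$$

*Proof.* The bounds on $c$ follow from $\kappa^{-1/2}<\tau_T<1$. The function $\psi$ is affine in $t^2$, with $\psi(\tau_T)=-Q(\tau_T)/N=0$ and $\psi(0)>1-1/T\ge\frac12$. ∎

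The examples rest on the following form of smooth convex interpolation (compare [12]).

**Lemma 4.3.** *Given finitely many vectors $y_j$ and numbers $b_j$, define the cells*
$$C_j=\{x:\ (y_j,x-y_j)+b_j\ge(y_l,x-y_j)+b_l\ \text{ for all }l\ne j\}.$$
*There is a $G\in\mathcal F_\kappa$ such that*

$$r(x)=x+(\kappa-1)y_j\qquad(x\in C_j). \tag{4.3}$$

*If compact sets $K_j\subset\operatorname{int}C_j$ are given, there is a $C^\infty$ function in $\mathcal F_\kappa$ that satisfies (4.3) near each $K_j$.*

*Proof.* Let $\phi(z)=\max_j\{(y_j,z)+b_j\}$, and let $F(x)=\min_z\{\phi(z)+\frac12|x-z|^2\}$ be its Moreau envelope [8]. Both $F$ and $\frac12|x|^2-F$ are convex, and $\operatorname{grad}F(x)=y$ exactly when $y\in\partial\phi(x-y)$. For $x\in C_j$ this holds with $y=y_j$. Take $G=\frac12|x|^2+(\kappa-1)F$.

Convolution with a smooth even probability density of sufficiently small support preserves the class $\mathcal F_\kappa$. It also preserves the affine formula (4.3) near each $K_j$. ∎

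**5. Cyclic Orderings.** When $\kappa t^2>1$, the first term in (4.1) is negative. We compensate for it by using the fact that each component of $r(m^p)$ returns to zero within $T$ steps.

**Theorem 5.1.** *Let $G\in\mathcal F_\kappa$, let the ordering have span $T\ge2$, and suppose that $|\omega_p-1|\le\bar t<\tau_T$ for all $p$. With $\epsilon=1-\bar t^{\,2}/\tau_T^2$, the iterates (3.1) satisfy*

$$|u^p-u^*|^2\le\frac{8\kappa^3T^2}{\epsilon}\Big(1-\frac{\epsilon}{8\kappa^2T^2}\Big)^{\lfloor p/T\rfloor}|u^0-u^*|^2 .$$

*Proof.* We first show that

$$\sum_{p\ge0}|d^p|^2\le\frac2\epsilon E(u^0). \tag{5.1}$$

Fix $P$. The vectors $m^p,d^p$ with $p\le P$ do not depend on $\omega_P$, so in estimating them we may take $t_P=0$. For $1\le p\le P$ let
$$w^p=r(m^p)-r(m^{p-1})-\kappa t_{p-1}d^{p-1}-d^p .$$
By (3.2), Lemma 4.1 applies to $m^{p-1},m^p$ with $a=t_{p-1}d^{p-1}$ and $b=d^p$. Add these inequalities to $E(u^0)-E(m^0)\ge|d^0|^2$ and $E(m^P)\ge|r(m^P)|^2/\kappa$. The result is

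$$E(u^0)\ge\sum_{p=0}^P(1-\kappa t_p^2)|d^p|^2+\frac1{\kappa-1}\sum_{p=1}^P|w^p|^2+\frac1\kappa|r(m^P)|^2. \tag{5.2}$$

We estimate the right side one coordinate at a time, with $c$ and $N$ as in Lemma 4.2. Let $p<p'\le P$ be consecutive visits to $i$. Since $r_i(m^p)=r_i(m^{p'})=0$,
$$\kappa t_pd_i^p+d_i^{p'}=-\sum_{k=p+1}^{p'}w_i^k ,$$
and the sum has at most $T$ terms. Cauchy's inequality and $(x+y)^2\ge(c-1)(x^2/c-y^2)$ give

$$\frac1{\kappa-1}\sum_{k=p+1}^{p'}(w_i^k)^2\ge\frac{c-1}N\Big(\frac{(\kappa t_pd_i^p)^2}c-(d_i^{p'})^2\Big). \tag{5.3}$$

Next let $p$ be the last visit to $i$ up to step $P$. Then
$$\kappa t_pd_i^p=r_i(m^P)-\sum_{k=p+1}^Pw_i^k,$$
which holds also for $p=P$ because $t_P=0$. This sum has at most $T-1$ terms. Since $(T-1)(\kappa-1)+\kappa=N+1\ge c$, Cauchy's inequality gives

$$\frac1{\kappa-1}\sum_{k=p+1}^P(w_i^k)^2+\frac{r_i(m^P)^2}\kappa\ge\frac{(\kappa t_pd_i^p)^2}{N+1}\ge\frac{c-1}N\cdot\frac{(\kappa t_pd_i^p)^2}c. \tag{5.4}$$

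For each $i$ the ranges of summation in (5.3) and (5.4) are disjoint. Substituting in (5.2), we get
$$E(u^0)\ge\sum_{p\le P}\psi(t_p)|d^p|^2 .$$
Lemma 4.2 now yields (5.1).

Put $\Sigma_p=\sum_{k\ge p}|d^k|^2$. Applying (5.1) from step $p$ onward gives $\Sigma_p\le2|r(u^p)|^2/\epsilon$. On the other hand, $g_p,\dots,g_{p+T-1}$ cover $Z$, so by (3.2)
$$|r(u^p)|^2\le\kappa^2\sum_{k=p}^{p+T-1}|m^k-u^p|^2\le4\kappa^2T^2(\Sigma_p-\Sigma_{p+T}).$$
Hence $\Sigma_{p+T}\le(1-\epsilon/(8\kappa^2T^2))\Sigma_p$. The theorem follows from $|u^p-u^*|^2\le|r(u^p)|^2\le4\kappa^2T^2\Sigma_p$ and $\Sigma_0\le2\kappa|u^0-u^*|^2/\epsilon$. ∎

Equality in (5.3) at $t=\tau_T$ requires each coordinate to reverse its previous step. This suggests a cycle along the edges of a cube.

**Theorem 5.2.** *Consider the cyclic ordering of a partition into $T\ge2$ groups, and let $1+\tau_T\le\omega<2$. There is a $G\in\mathcal F_\kappa$ for which (3.1) has an orbit of least period $2T$.*

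*If $\omega>1+\tau_T$, then $G$ can be taken in $C^\infty$ and such that this orbit attracts an open set of starting points, both for (3.1) and for every Newton version.*

*Proof.* It suffices to treat $n=T$ with the groups $\{1\},\dots,\{T\}$. In general we select one index from each group and add $\frac12u_i^2$ to $G$ for every other index. Each additional coordinate is then multiplied by $-t$ when it is visited.

*Parameters.* Put
$$\theta=\frac{\kappa t-1}{\kappa-1},\qquad\eta=\frac\theta T,\qquad\Delta=\frac{\theta(1+t-\eta)-t}2=\frac{Q(t)}{2T(\kappa-1)^2}.$$
Then $\theta>0$ and $t-\theta=(1-t)/(\kappa-1)>0$. We may assume that

$$0\le\Delta<\eta(t-\theta), \tag{5.5}$$

with $\Delta>0$ in the second part of the theorem. Indeed, $\Delta=0$ if $t=\tau_T$. If $t>\tau_T$, note that (1.1) is continuous and strictly decreasing in $\kappa$, with value 1 at $\kappa=1$. It therefore equals $t$ at some $\kappa_0\in(1,\kappa)$. Replacing $\kappa$ by a number slightly greater than $\kappa_0$ shrinks the class and gives (5.5) with $\Delta>0$.

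*The orbit.* Extend the standard basis $e_1,\dots,e_T$ to all integer subscripts by $e_{k+T}=-e_k$, and define

$$s_k=\sum_{j=0}^{T-1}e_{k+j},\quad v_k=-\frac\omega2s_k,\quad x_k=v_k+e_k,\quad y_k=-\sum_{j=0}^{T-1}\Big(\frac{t-\theta}2+\eta j\Big)e_{k+j}. \tag{5.6}$$

All these vectors change sign when $k$ increases by $T$. Directly from the definitions,

$$v_{k+1}=v_k+\omega e_k,\qquad y_{k+1}-y_k=te_k+\eta s_{k+1},\qquad(x_k+(\kappa-1)y_k,\,e_k)=0. \tag{5.7}$$

Apply Lemma 4.3 to $y_1,\dots,y_{2T}$, with all $b_j=0$. We claim that the segment $[v_k,x_k]$ lies in $C_k$, and in its interior if $\Delta>0$.

*Proof of the claim.* Let $z_k=x_k-y_k$. For $0\le j<T$,
$$(z_k,e_{k+j})=\delta_{j0}-\frac{1+\theta}2+\eta j .$$
In the basis $e_k,\dots,e_{k+T-1}$, the first $j+1$ components of $s_{k+j+1}$ are $-1$ and the others are $1$. Summation gives
$$(z_k,s_{k+j+1})=\frac{\theta-T}2+j\big(1+\theta-\eta(j+1)\big).$$
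By (5.7), therefore,
$$D_j:=(y_{k+j+1}-y_{k+j},\,z_k)=t\delta_{j0}+H(j),$$
where
$$H(j)=-t-\Delta+\eta j\big(1+t+\theta-\eta(j+1)\big).$$
We have $H(T)=\Delta$, and for $1\le j\le T$
$$H(j)-H(j-1)=\eta(1+t+\theta-2\eta j)\ge\eta(1+t-\theta).$$
Together with (5.5) this shows that
$$D_0=-\Delta,\qquad D_j\le\Delta-\eta(1+t-\theta)<-\eta\quad(0<j<T).$$
If $z_k$ is replaced by $v_k-y_k=z_k-e_k$, then $D_j$ becomes $D_j-t\delta_{j0}+\eta$. This is negative for all $0\le j<T$, since $\eta<t$.

Thus for $x\in[v_k,x_k]$ the numbers $f(j)=(y_{k+j},x-y_k)$ satisfy
$$f(0)\ge f(1)\ge\dots\ge f(T)=-f(0),$$
strictly if $\Delta>0$. Since $f(j+T)=-f(j)$, the maximum of $f$ over a period is attained at $j=0$, and only there if $\Delta>0$. This proves the claim.

*The iteration.* By (4.3) and (5.7), $(r(x_k),e_k)=0$. Hence $x_k$ minimizes $G$ on the line through $v_k$ in the direction $e_k$, and (3.1) sends $v_k$ to $v_{k+1}$. The orbit of $u^0=v_1$ has least period $2T$.

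If $\Delta>0$, take the smooth function of Lemma 4.3 with $K_k=[v_k,x_k]$. Its Hessian is the identity near these segments. For small $\xi$, the line minimizer from $v_k+\xi$ is therefore $x_k+\xi-(\xi,e_k)e_k$, and one Newton step already finds it. The next iterate is
$$v_{k+1}+\xi-\omega(\xi,e_k)e_k .$$
No step increases $|\xi|$, and a sweep multiplies $\xi$ by $-t$. The orbit is attracting. ∎

For linear problems with two groups and spectrum in $[1,\kappa]$, the Jacobi spectral radius is at most $(\kappa-1)/(\kappa+1)$. Young's optimal parameter [13] for this value is
$$\omega_Y=1+\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

**Corollary 5.1.** *On a partition into two groups, the cyclic process (3.1) with $\omega=\omega_Y$ converges for all $G\in\mathcal F_\kappa$ and all $u^0$ if and only if $\kappa<q_0^2=13.66\ldots$. Here $q_0$ is the positive root of $q^4-2q^3-4\sqrt2\,q^2-2q-1$.*

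*Proof.* Put $q=\sqrt\kappa$ and clear denominators in $\omega_Y<1+\tau_2$. The positive root is unique by Descartes' rule. ∎

**6. Residually Ordered Processes.** Fix a covering $h_1,\dots,h_L$ of $Z$ and let $\rho(u)=\max_j|r_{h_j}(u)|$. We call (3.1) *residually ordered* if each $g_p$ is a member of the covering with $|r_{g_p}(u^p)|=\rho(u^p)$. Ties may be broken in any way. This is the ordering of [11] with a fixed covering and the Euclidean norm.

**Theorem 6.1.** *Let $G\in\mathcal F_\kappa$ and $|\omega_p-1|\le\bar t<\tau_2$, and put $\epsilon=1-\bar t^{\,2}/\tau_2^2$. Every residually ordered process satisfies*
$$|u^p-u^*|^2\le C\Big(1-\frac{\epsilon}{2\kappa^2L}\Big)^p|u^0-u^*|^2,$$
*where $C$ depends only on $\kappa$.*

*Proof.* Use Lemma 4.2 with $T=2$. Set
$$\mu=\frac{c-1}{c+1},\qquad\lambda=\frac\mu{\kappa-1},\qquad V(u)=E(u)-\lambda\rho(u)^2 .$$
Since $c<\kappa$, we have $\kappa\lambda<\kappa/(\kappa+1)$. By (2.1),

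$$E(u)/(\kappa+1)\le V(u)\le E(u). \tag{6.1}$$

Write $d=d^p$, $x=r_{g_p}(u^p)$ and $y=r_{g_p}(u^{p+1})$. Then $\rho(u^p)=|x|$ and $\rho(u^{p+1})\ge|y|$. Keeping only the components in $g_p$ of $\alpha^p$ and $\beta^p$ in (4.1), we obtain
$$V(u^p)-V(u^{p+1})\ge(1-\kappa t_p^2)|d|^2+\frac{|x+d|^2-\mu|x|^2+|y-\kappa t_pd|^2+\mu|y|^2}{\kappa-1}.$$
Minimization over $x$ and $y$ gives
$$|x+d|^2-\mu|x|^2\ge-\frac{c-1}2|d|^2,\qquad|y-\kappa t_pd|^2+\mu|y|^2\ge\frac{c-1}{2c}\kappa^2t_p^2|d|^2 .$$
Hence
$$V(u^p)-V(u^{p+1})\ge\psi(t_p)|d|^2\ge\tfrac12\epsilon|d|^2 .$$
Moreover $\kappa^2|d|^2\ge\rho(u^p)^2\ge|r(u^p)|^2/L\ge V(u^p)/L$. The result follows from (6.1) and (2.1), with $C=\kappa(\kappa+1)$. ∎

**Theorem 6.2.** *Let the covering be a partition into $L\ge2$ groups, and let $1+\tau_2\le\omega<2$. For some $G\in\mathcal F_\kappa$ there is a residually ordered process of least period four.*

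*If $\omega>1+\tau_2$, then $G$ can be taken in $C^\infty$ and such that, on an open set of starting points, no ties occur and the iterates fail to converge.*

*Proof.* First let $n=2$. Take the parameters and vectors of Theorem 5.2 with $T=2$, so that $\eta<t/2$ and $\Delta=\eta(1+t-\eta)-t/2$. In the basis $e_k,e_{k+1}$,
$$y_k=\big(\eta-\tfrac t2,\,-\tfrac t2\big),\qquad z_k=\big(\tfrac12-\eta,\,-\tfrac12\big).$$
Apply Lemma 4.3 to eight vectors: the four $y_k$ with constant $0$, and the four $\tilde y_k=-\frac t2s_k$ with constant $b=(\Delta-\eta)/2$.

The point $x_k$ still lies in the cell of $y_k$. The comparisons with the other $y_j$ were made in Theorem 5.2, and
$$(y_k,z_k)-\max_j(\tilde y_j,z_k)-b=\Big(\frac{\eta(1+t)}2-\eta^2\Big)-\frac{t(1-\eta)}2-b=\frac\Delta2 .$$

The point $v_k$ now lies in the cell of $\tilde y_k$. To see this, put $\tilde z_k=v_k-\tilde y_k=-\frac12s_k$. Then $(\tilde y_k,\tilde z_k)=t/2$, the other three products $(\tilde y_j,\tilde z_k)$ are at most zero, and
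$$(\tilde y_k,\tilde z_k)+b-\max_j(y_j,\tilde z_k)=\frac t2+b-\frac{t-\eta}2=\frac\Delta2 .$$

Consequently $(r(x_k),e_k)=0$ and $r(v_k)=-\frac12(1+\kappa t)s_k$. The two residuals at $v_k$ have equal modulus, so the cycle $v_1,v_2,v_3,v_4$ is residually ordered.

If $\Delta>0$, all these cell inequalities are strict. They remain so when each $\tilde y_k$ is replaced by $\tilde y_k-\delta e_k$ with small $\delta>0$. The residual at $v_k$ in the direction $e_k$ is then strictly the larger. Take the smooth function of Lemma 4.3, with the eight points $x_k,v_k$ as the compact sets. The ordering is forced near each $v_k$, and the Hessian is the identity near each $x_k$. The cycle therefore attracts as in Theorem 5.2.

For larger $n$, place these two variables in different groups and add $\frac12u_i^2$ for the remaining indices. The additional coordinates never grow in modulus. They do not affect the choice of group if they start at zero or, when $\Delta>0$, sufficiently near zero. ∎

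**7. Free Orderings.** Here the threshold itself belongs to the range of convergence, although the first term of (4.1) vanishes there. We need to know that a long run of small steps cannot travel far.

**Lemma 7.1.** *If $G(u^p)$ is nonincreasing and $|d^p|\le\delta$ for $a\le p<b$, then $|u^b-u^a|\le(1+2\kappa)^n\delta$.*

*Proof.* Let $J_p=g_a\cup\dots\cup g_{p-1}$ and $R_p=|r_{J_p}(u^a)|$, with $R_a=0$. The vector $x=u^p-u^a$ is supported on $J_p$, and strong convexity gives $(r(u^a),x)+\frac12|x|^2\le0$. Hence $|u^p-u^a|\le2R_p$.

By (3.2), $|r_{g_p}(u^a)|\le\kappa\delta+2\kappa R_p$, and so
$$R_{p+1}+\delta/2\le(1+2\kappa)(R_p+\delta/2).$$
But $R_p$ changes only when $J_p$ grows, which happens at most $n$ times. ∎

**Theorem 7.1.** *If $\omega$ is constant and $0<\omega\le1+\kappa^{-1/2}$, then (3.1) converges to $u^*$ for every $n$, every $G\in\mathcal F_\kappa$, every free ordering and every $u^0$. For each larger $\omega<2$ this fails in all sufficiently large dimensions.*

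*Proof.* The last assertion follows from Theorem 5.2, since $\tau_n\to\kappa^{-1/2}$.

For the first, it is enough to show that $G(u^p)$ is nonincreasing and $d^p\to0$. Lemma 7.1 then makes $\{u^p\}$ a Cauchy sequence, and $\{m^p\}$ has the same limit. Each $r_i(m^p)$ vanishes infinitely often, so this limit is $u^*$.

If $\omega\le1$, convexity and Corollary 4.1 give $E(u^p)-E(u^{p+1})\ge\omega|d^p|^2$. If $0<t<\kappa^{-1/2}$, we use (4.1). Both cases are thereby settled.

Now let $t=1/q$, where $q=\sqrt\kappa$. By Corollary 4.1, $G(u^p)$ is nonincreasing, $|d^p|\le M:=E(u^0)^{1/2}$, and
$$\sigma(a):=\sup_{p\ge a}(|\alpha^p|+|\beta^p|)\to0\qquad(a\to\infty).$$
The map $W(u)=r(u)-qu$ is $2\kappa$-Lipschitz. Since $1+\kappa t=q\omega$,

$$W(u^{p+1})-W(u^p)=\alpha^p+\beta^p. \tag{7.1}$$

If $p<p'$ are consecutive visits to $i$, then $u_i^{p+1}=u_i^{p'}$, and hence

$$W_i(u^{p+1})-W_i(u^{p'})=qd_i^p+d_i^{p'}+\beta_i^p+\alpha_i^{p'}. \tag{7.2}$$

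Let $\Omega_k(a)$ be the supremum of $|W(u^{b'})-W(u^b)|$ over all $a\le b\le b'$ such that the run of steps $b,\dots,b'-1$ visits at most $k$ different indices. It is finite because the iterates are bounded, and $\Omega_0=0$. We show by induction on $k$ that $\Omega_k(a)\to0$.

Assume this for $k-1$, and put $\zeta(a)=\Omega_{k-1}(a)+2\sigma(a)$. Consider a run as in the definition of $\Omega_k(a)$. Between consecutive visits $p<p'$ to $i$ in this run, at most $k-1$ indices are visited. Thus (7.2) gives

$$q|d_i^p|\le|d_i^{p'}|+\zeta(a). \tag{7.3}$$

A visit to $i$ that is followed by at least $J$ further visits to $i$ in the run therefore has
$$|d_i^p|\le\delta:=Mq^{-J}+\frac{\zeta(a)}{q-1}.$$
Remove the steps that are among the last $J$ visits to some index. There are at most $nJ$ of these. The remaining steps form at most $nJ+1$ runs, on which $|d^p|\le\sqrt n\,\delta$. By (7.1) and Lemma 7.1,
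$$\Omega_k(a)\le nJ\sigma(a)+2\kappa(nJ+1)(1+2\kappa)^n\sqrt n\,\delta .$$
Letting $a\to\infty$ and then $J\to\infty$ completes the induction.

With $k=n$, inequality (7.3) holds for all consecutive visits from step $a$ onward. Every visit is followed by infinitely many others, so $|d_i^p|\le\zeta(a)/(q-1)$ for all $i$ and all $p\ge a$. Hence $d^p\to0$. ∎

**8. Remarks.** i) The condition of [11] is $\gamma\le\omega_p\le2\gamma_p-\gamma$, where $\gamma>0$ is small and $\gamma_p$ is a ratio of two Rayleigh quotients of the Hessian. For $C^2$ functions in $\mathcal F_\kappa$ one has $\gamma_p\ge1/\kappa$, so every constant $0<\omega<2/\kappa$ is admitted. If $2/\kappa<\omega<2$, choose a smooth even $G$ on the line with $1\le G''\le\kappa$, $G''(1)=1$ and $G'(1)=2/\omega$. The process with one Newton step then alternates between $1$ and $-1$.

ii) One case of Theorem 5.2 can be checked by hand. For $\kappa=T=2$ the threshold is $\omega=7/4$. Let $K$ be the square with vertices $\pm(1,3)$ and $\pm(3,-1)$, and let
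$$G(u)=|u|^2-\tfrac12\operatorname{dist}(u,K)^2 .$$
The point of $K$ nearest to $(1,-7)$ is $(-1,-3)$, so $r(1,-7)=(0,-10)$. A step in the first variable from $(-7,-7)$ thus arrives at $(7,-7)$. By rotational symmetry the iterates continue around the four points $(\pm7,\pm7)$.

iii) With two groups and large $\kappa$, a constant parameter that is safe for the whole class gives no asymptotic gain on the model quadratic. Take the $2\times2$ matrix with equal diagonal entries and eigenvalues $1,\kappa$. For $\omega\le\omega_Y$, the spectral radius of a sweep decreases with $\omega$ and equals $s^2$, where $s$ is the larger root of
$$s^2-\omega\frac{\kappa-1}{\kappa+1}s+\omega-1=0$$
(see [13]). Since $\tau_2\sim\sqrt{2/\kappa}$, every $\omega<1+\tau_2$ gives $s^2\ge1-(4+o(1))/\kappa$. This is the Gauss–Seidel rate, whereas $\omega_Y$ gives $1-(4+o(1))/\sqrt\kappa$.

iv) The choice of norm matters in Theorem 6.1. In Theorem 5.2 we have $(r(v_k),e_k)=-1$. That cycle therefore becomes residually ordered in the wider sense of [11] if the norm used at $v_k$ gives sufficient weight to the direction $e_k$.

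v) We have not determined the threshold for free orderings in a fixed dimension $n$. Theorems 5.2 and 7.1 place it between $1+\kappa^{-1/2}$ and $1+\tau_n$. Our examples are also not difference equations, and particular elliptic problems may permit larger parameters.
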